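\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{remark}[definition]{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rail}{\mathcal{L}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}

\title{Order-Gaps of Contractive Families:\\
A Resolution of Austin's Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An adaptive system has settled when none of its operators moves its state. The
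\emph{order-gap} measures how far those operators are from commuting, and its
existing theory assumes that one of them is a contraction. We ask whether
non-commutativity is the only obstruction to a settled state under a much weaker
hypothesis: each pair of states is contracted by some operator, which may depend
on the pair. For continuous operators with order-gap zero, this is Austin's 2005
conjecture on commuting contractive families. It was known for two operators, and
for three when the contraction ratio is sufficiently small.

Three results answer the question. First, the conjecture is false for three
operators, the smallest number possible. Second, with eighteen operators it is
false for every contraction ratio. In both examples no composition of the
operators has a fixed point. Third, the conjecture is true for every finite
family of Lipschitz operators, in a quantitative form that does not require
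commutativity: the smallest attainable residual is at most a constant times the
largest order-gap. A stopping rule with bounded look-ahead reaches this noise
floor up to a constant factor, and the order-gap near the stopping state
estimates the floor from above and below.
\end{abstract}

\noindent\textbf{Keywords.}
order-gap; non-commuting operators; contractive families; common fixed points;
Austin's conjecture; stopping rules.

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Notation}

We write $\N=\{0,1,2,\dots\}$, and $|a|=\sum_i a_i$ for $a\in\N^n$.

\begin{center}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Symbol} & \textbf{Meaning} & \textbf{Reference}\\
\midrule
$(\X,d)$ & Nonempty complete metric space of states & \S\ref{sec:operators}\\
$T_1,\dots,T_n$ & Consolidation and expansion operators & \S\ref{sec:operators}\\
$\lambda$ & Contraction ratio of the family & Def.~\ref{def:family}\\
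$\Omega,\ \Omega_N$ & Order-gap, look-ahead order-gap & Def.~\ref{def:gap}\\
$R,\ \sigma_\star$ & Residual, noise floor & Def.~\ref{def:res}\\
$L$ & Lipschitz constant & Ass.~\ref{ass:lip}\\
$\e_1,\e_2,\e_3,\ \one$ & Unit vectors of $\Z^3$ and their sum & \S\ref{sec:three}\\
\bottomrule
\end{tabular}
\end{center}

\section{Introduction}

A learner that consolidates its knowledge and absorbs new evidence applies
several operators to one state. \citet{guha2026} proposes to monitor such a
system through the order-gap, the distance between the outcomes of applying two
operators in the two possible orders. The idea behind the proposal is that
sensitivity to order is the mark of a system that has not settled.

The guarantees in that paper assume that consolidation is a global contraction,
so Banach's theorem supplies a reference state before the order-gap enters the
analysis. This asks a single operator to reduce every possible disagreement
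between two states. A system with several operators can divide that work, with
different operators reducing different disagreements. It is then unclear whether
a settled state exists at all. This paper answers the following question.

\begin{quote}
\emph{Suppose that any two states are brought closer, by a fixed factor, by at
least one of finitely many operators. Is the order-gap the only obstruction to a
state that all the operators leave in place?}
\end{quote}

The case of order-gap zero is a conjecture of \citet{austin2005}: finitely many
commuting continuous maps of a complete metric space with this property have a
common fixed point. Austin proved it for two maps. \citet{milicevic2015} proved
it for three maps when the contraction ratio is sufficiently small.

We prove the following.

\begin{itemize}
\item \textbf{The conjecture fails for three operators
(Theorem~\ref{thm:three}).} There is a complete metric on $\Z^3$ for which the
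three unit shifts are continuous and form a contractive family. Together with
Austin's theorem, this shows that the conjecture holds for $n$ operators exactly
when $n\le2$. It also shows that the restriction on the ratio in
Mili\'cevi\'c's theorem cannot be removed.

\item \textbf{A small ratio does not restore it (Theorem~\ref{thm:eighteen}).}
For every $\lambda\in(0,1)$ there is a counterexample with eighteen operators and
ratio $\lambda$.

\item \textbf{For Lipschitz operators the order-gap is the only obstruction
(Theorem~\ref{thm:halving}, Corollary~\ref{cor:floor}).} For every number of
operators and every ratio, the noise floor is at most a constant times the
largest order-gap. In particular, the conjecture holds for Lipschitz maps.

\item \textbf{A two-sided stopping guarantee (Theorem~\ref{thm:stop}).} When a
simple look-ahead rule stops, the nearby order-gap, the residual and the noise
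floor agree up to constant factors. No derivative, rank condition or linear
structure is needed.
\end{itemize}

Section~\ref{sec:framework} gives the definitions and
Section~\ref{sec:principle} the stopping rule. Section~\ref{sec:theory} proves
the positive results. Section~\ref{sec:counter}, which can be read independently
of it, constructs the counterexamples. Sections~\ref{sec:related}
and~\ref{sec:discussion} discuss earlier work and the remaining questions.

\section{The Framework}
\label{sec:framework}

\subsection{States and Operators}
\label{sec:operators}

Let $(\X,d)$ be a nonempty complete metric space and let
$T_1,\dots,T_n:\X\to\X$. In the setting of \citet{guha2026} with finitely many
events, these are the consolidation operator $Q$ and the expansion operators
$P_e$.

A \emph{word} $u$ is a finite, possibly empty, string of these operators, acting
by composition. Its length is $|u|$. Its \emph{content} is the vector in $\N^n$
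that counts the occurrences of each operator. For $a\in\N^n$ we put
$T^a=T_1^{a_1}\cdots T_n^{a_n}$.

\begin{definition}[Contractive family]
\label{def:family}
Let $\lambda\in(0,1)$. The family is \emph{$\lambda$-contractive} if for all
$x,y\in\X$ there is an index $i$ with $d(T_ix,T_iy)\le\lambda\,d(x,y)$.
\end{definition}

\subsection{The Order-Gap and the Residual}

\begin{definition}[Order-gap]
\label{def:gap}
The \emph{order-gap} at $\theta$ and the \emph{look-ahead order-gap} of depth $N$
are
\[
\Omega(\theta)=\max_{i,j}d(T_iT_j\theta,\,T_jT_i\theta),
\qquad
\Omega_N(\theta)=\max_{|u|\le N}\Omega(u\theta).
\]
\end{definition}

Guha's order-gap compares $Q$ with one $P_e$. Since no operator is distinguished
here, we compare all pairs.

\begin{definition}[Residual and noise floor]
\label{def:res}
The \emph{residual} at $\theta$ and the \emph{noise floor} of the family are
\[
R(\theta)=\max_i d(\theta,T_i\theta),
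\qquad
\sigma_\star=\inf_{\theta\in\X}R(\theta).
\]
\end{definition}

\subsection{Key Properties}

\textbf{Nearly settled states are close together.}
If $T_i$ contracts the pair $x,y$, then $d(x,y)\le R(x)+\lambda d(x,y)+R(y)$. So
every $\lambda$-contractive family satisfies
\begin{equation}
\label{eq:fund}
d(x,y)\le\frac{R(x)+R(y)}{1-\lambda}.
\end{equation}
A sequence with residuals tending to zero is therefore Cauchy. For continuous
operators, $\sigma_\star=0$ is thus equivalent to the existence of a common fixed
point, and that point is unique.

\textbf{No word need be a contraction.}
Let $\X$ be the union of the three coordinate axes in $\mathbb R^3$. Let $T_k$
multiply coordinate $k$ by $4$ and the other two by $1/2$. Any two states lie on
the union of two axes, so the family is $\frac12$-contractive. Every word is a
diagonal map of determinant $1$, so no word is a contraction of $\X$. Banach's
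theorem therefore does not apply to any composition, even for commuting Lipschitz
operators.

\section{The Algorithmic Principle}
\label{sec:principle}

A small order-gap alone does not show that a system has settled, since commuting
operators have order-gap zero everywhere. We will show that it does guarantee an
opportunity for progress.

\begin{quote}
\emph{If the nearby order-gap is small compared with the residual, then some word
of bounded length reduces the residual by a constant factor.}
\end{quote}

\textbf{Look-ahead stopping rule.}
Fix a depth $N$ and an initial state $\theta_0$. At $\theta_s$, look for a word
$u$ with $|u|\le N$ and $R(u\theta_s)<\frac34R(\theta_s)$. If there is one, set
$\theta_{s+1}=u\theta_s$. Otherwise stop.

\section{Convergence, Bounds, and Stopping for Lipschitz Families}
\label{sec:theory}

\subsection{Setting and Assumptions}

The following two assumptions are in force throughout this section.

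\begin{assumption}[Pairwise contraction]
\label{ass:con}
The family $T_1,\dots,T_n$ is $\lambda$-contractive.
\end{assumption}

\begin{assumption}[Lipschitz operators]
\label{ass:lip}
Every $T_i$ is $L$-Lipschitz, where $L\ge1$.
\end{assumption}

No relation between $\lambda$ and $L$ is required. A contractive $Q$ together
with finitely many Lipschitz maps $P_e$ satisfies both assumptions.

\begin{lemma}[Word estimates]
\label{lem:words}
\leavevmode
\begin{enumerate}
\item[(i)] \textnormal{(Displacement.)}
$d(\theta,u\theta)\le|u|L^{|u|}R(\theta)$ for every word $u$.
\item[(ii)] \textnormal{(Reordering.)} If $u,u'$ have the same content and length
at most $N$, then $d(u\theta,u'\theta)\le N^2L^N\Omega_N(\theta)$.
\item[(iii)] \textnormal{(Rounding.)} For all $x,y\in\X$ and integers $t,m\ge1$
there is a word $u$ of content $mw$, with
$w\in\{0,\dots,\lceil t/m\rceil\}^n$, such that $|u|\le t+nm$ and
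$d(ux,uy)\le\lambda^tL^{nm}d(x,y)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction from
$d(\theta,T_iu\theta)\le R(\theta)+L\,d(\theta,u\theta)$.

For (ii), at most $N^2$ exchanges of adjacent letters turn $u$ into $u'$. Each
exchange moves the outcome by at most $L^N\Omega_N(\theta)$.

For (iii), use Assumption~\ref{ass:con} $t$ times to obtain a word of length $t$
that contracts the pair by $\lambda^t$. Then apply fewer than $m$ further copies
of each operator, rounding each entry of the content up to a multiple of $m$.
\end{proof}

\subsection{Contraction of the Residual}

\begin{theorem}[Progress up to the order-gap]
\label{thm:halving}
There are an integer $N$ and a constant $C$, depending only on $n,\lambda,L$, such
that for every $\theta\in\X$ some word $u$ with $|u|\le N$ satisfies
\[
R(u\theta)\le\tfrac12R(\theta)+C\,\Omega_N(\theta).
\]
\end{theorem}

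Rounding lets us contract any pair as strongly as we like while using only a fixed
number of contents. By pigeonhole, one content then contracts many pairs at once.
For a suitable choice of pairs this produces an almost periodic state, and such a
state must be almost fixed.

\begin{proof}
\emph{Constants.}
Choose an integer $q\ge1$ with $\lambda^qL^n\le\frac12$. Put $J=n(q+1)^n$ and
\[
v_j=(1,j,\dots,j^{n-1})\in\N^n\quad(1\le j\le J),
\qquad V=\max_j|v_j|.
\]
Any $n$ of these vectors have a nonzero Vandermonde determinant. Let $D\ge1$ be a
common multiple of all these determinants. Choose an integer $t\ge1$ with
$\lambda^tL^{nD}\le\frac12$, and let
\[
\mathcal B=\{b\in D\N^n:\ |b|\le t+nD\}.
\]
By Cramer's rule, each $b\in\mathcal B$ is an integer combination $\sum c_jv_j$
of any $n$ of the vectors. Let $A\ge1$ be an integer bounding $\sum|c_j|$ over
these finitely many representations. In particular $|b|\le AV$ for
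$b\in\mathcal B$. Set
\[
C_1=2AL^{AV},\qquad C_2=2\bigl((1+L)C_1+1\bigr).
\]
Finally choose an integer $m\ge1$ with $2^{-m}VL^VC_2\le\frac12$, and put
$N=nqm+AV+1$.

Fix $\theta$ and write
\[
\eta=N^2L^N\Omega_N(\theta),\qquad \delta=2^{-m}VL^VR(\theta)+2\eta.
\]
Every state below is obtained from $\theta$ by a word of length at most $N$. By
Lemma~\ref{lem:words}(ii), reordering that word moves the state by at most
$\eta$.

\emph{One content serves $n$ pairs.}
Apply Lemma~\ref{lem:words}(iii), with parameters $qm$ and $m$, to the pair
$\theta,T^{v_j}\theta$. Together with Lemma~\ref{lem:words}(i), this gives a word
$u_j$ of content $mw_j$, where $w_j\in\{0,\dots,q\}^n$, with
\[
d(u_j\theta,\,u_jT^{v_j}\theta)\le2^{-m}VL^VR(\theta).
\]
By the choice of $J$, there is a set $I$ of $n$ indices on which $w_j$ takes a
single value $w$. Put $y=T^{mw}\theta$. Reordering both words gives
\begin{equation}
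\label{eq:period}
d(y,T^{v_j}y)\le\delta\qquad(j\in I).
\end{equation}

\emph{The state $y$ is almost periodic.}
Let $b\in\mathcal B$ and write $b=\sum_{j\in I}c_jv_j$. Pass from $0$ to $b$ by
first adding the vectors with positive coefficients, one copy at a time, and then
subtracting those with negative coefficients. There are at most $A$ moves. Every
intermediate vector $a$ lies in $\N^n$ and has $|a|\le AV$. A move between $a$ and
$a+v_j$ satisfies, by \eqref{eq:period},
\[
d(T^ay,T^{a+v_j}y)\le d(T^ay,T^aT^{v_j}y)+\eta\le L^{AV}\delta+\eta.
\]
Hence $d(y,T^by)\le C_1\delta$ for all $b\in\mathcal B$.

\emph{The state $y$ is almost fixed.}
Fix $i$. Apply Lemma~\ref{lem:words}(iii), with parameters $t$ and $D$, to the
pair $y,T_iy$. We obtain a word $u$ of content $b\in\mathcal B$ that at least
halves their distance. The state $uy$ is within $\eta$ of $T^by$, and $uT_iy$ is
within $\eta$ of $T_iT^by$. Therefore
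\begin{align*}
d(y,T_iy)&\le d(y,uy)+d(uy,uT_iy)+d(uT_iy,T_iy)\\
&\le(C_1\delta+\eta)+\tfrac12d(y,T_iy)+(\eta+LC_1\delta).
\end{align*}
Since $2\eta\le\delta$, we get
$R(y)\le C_2\delta\le\frac12R(\theta)+2C_2\eta$. The theorem holds with the word
$T^{mw}$ and $C=2C_2N^2L^N$.
\end{proof}

\subsection{The Noise Floor}

\begin{corollary}[The order-gap bounds the noise floor]
\label{cor:floor}
We have
\[
\sigma_\star\le2C\sup_{\theta\in\X}\Omega(\theta).
\]
In particular, every finite contractive family of commuting Lipschitz maps of a
nonempty complete metric space has a unique common fixed point.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:halving} gives $\sigma_\star\le\frac12R(\theta)+C\sup\Omega$ for
every $\theta$. Take the infimum over $\theta$. For commuting maps this gives
$\sigma_\star=0$, and \eqref{eq:fund} yields the fixed point.
\end{proof}

\begin{remark}[The linear dependence is optimal]
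On $\mathbb R$, the maps $\theta\mapsto\theta/2$ and
$\theta\mapsto\theta/2+\varepsilon$ have $\Omega\equiv\varepsilon/2$ and
$\sigma_\star=\varepsilon/2$.
\end{remark}

\subsection{Stopping Guarantees}

Theorem~\ref{thm:halving} remains true, with the same $C$, when $N$ is increased.
We may therefore assume that $(1+L)\lambda^N/(1-\lambda)\le\frac12$.

\begin{theorem}[Look-ahead stopping]
\label{thm:stop}
Run the rule of Section~\ref{sec:principle} with this depth $N$.
\begin{enumerate}
\item[(i)] \textnormal{(Geometric convergence.)} If the rule never stops, there
is a common fixed point $\theta^\star$, and
$d(\theta_s,\theta^\star)\le(3/4)^sR(\theta_0)/(1-\lambda)$.
\item[(ii)] \textnormal{(Stopping time.)} If $\sigma_\star>0$, the rule stops
after at most $\log_{4/3}(R(\theta_0)/\sigma_\star)$ moves.
\item[(iii)] \textnormal{(Two-sided estimate.)} If the rule stops at $\theta$,
then
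\[
\sigma_\star\le R(\theta)\le\frac{4(L+3)}{1-\lambda}\,\sigma_\star,
\qquad
\frac{R(\theta)}{4C}\le\Omega_N(\theta)\le2(N+2)L^{N+2}R(\theta).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) follow from
$\sigma_\star\le R(\theta_s)\le(3/4)^sR(\theta_0)$ and \eqref{eq:fund}.

At a stopping state, $R(u\theta)\ge\frac34R(\theta)$ whenever $|u|\le N$.
Theorem~\ref{thm:halving} then gives $R(\theta)\le4C\Omega_N(\theta)$. For the
upper bound on $\Omega_N(\theta)$, compare both $T_iT_ju\theta$ and
$T_jT_iu\theta$ with $\theta$ using Lemma~\ref{lem:words}(i).

It remains to compare $R(\theta)$ with $\sigma_\star$. Fix $p\in\X$. For every
$x$, some $i$ satisfies $d(T_ix,p)\le\lambda d(x,p)+R(p)$. Iterating and using
\eqref{eq:fund}, we find a word $u$ of length $N$ with
\[
d(u\theta,p)\le\lambda^N\,\frac{R(\theta)+R(p)}{1-\lambda}+\frac{R(p)}{1-\lambda}.
\]
Since $R(x)\le(1+L)d(x,p)+R(p)$ for all $x$, it follows that
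\[
\tfrac34R(\theta)\le R(u\theta)\le\tfrac12R(\theta)+\frac{L+3}{1-\lambda}R(p).
\]
Take the infimum over $p$.
\end{proof}

\section{Counterexamples for Continuous Families}
\label{sec:counter}

We now show that continuity cannot replace Assumption~\ref{ass:lip}. Symbols
introduced in each of the two constructions are local to it.

\subsection{Eighteen Operators and Every Ratio}

\begin{theorem}[Failure at every ratio]
\label{thm:eighteen}
For every $\lambda\in(0,1)$ there is a complete ultrametric space with a
$\lambda$-contractive family of eighteen commuting homeomorphisms, such that no
nonempty word has a fixed point.
\end{theorem}

\begin{proof}
\emph{The space.}
Let $\Gamma=\{x\in\Z^3:x_1+x_2+x_3=0\}$ and $\X=\Gamma\times\Z$. Call
$F(x)=\max_ix_i\ge0$ the \emph{height} of $(x,t)$. For distinct points put
\[
d\bigl((x,t),(y,t')\bigr)=
\begin{cases}
\lambda^{F(x)}, & F(x)=F(y),\\
\lambda^{-\max\{F(x),F(y)\}}, & F(x)\ne F(y).
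\end{cases}
\]
In every triangle the two largest distances agree, so $d$ is an ultrametric. A
Cauchy sequence eventually has constant height and is then eventually constant.
So the space is complete and discrete.

\emph{The operators.}
Let $S\subset\Gamma$ consist of the eighteen coordinate permutations of
\[
(1,1,-2),\qquad(-1,-1,2),\qquad(0,1,-1),\qquad(0,2,-2).
\]
For $s\in S$ put $T_s(x,t)=(x+s,t+1)$. These are commuting homeomorphisms, and
every nonempty word increases $t$. Consider two distinct points with first
components $x$ and $y$.

\emph{Equal heights.}
Choose two indices that include a largest coordinate of $x$ and a largest
coordinate of $y$. Let $s$ equal $1$ at these two indices and $-2$ at the third.
Both heights increase by $1$, so the distance is multiplied by $\lambda$.

\emph{Unequal heights.}
Suppose $M=F(x)>F(y)$, so the distance is $\lambda^{-M}$ with $M\ge1$.

If $\max\{x_k,y_k\}\le M-3$ for some $k$, let $s$ equal $2$ at $k$ and $-1$
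elsewhere. Both new heights are at most $M-1$, so the new distance is at most
$\lambda^{-(M-1)}$.

Otherwise choose $i$ with $x_i=M$. Since $x_i>y_i$, there is $j\ne i$ with
$y_j>x_j$. Then $c=M-y_j\in\{1,2\}$. Take $s_i=0$, $s_j=c$, and $-c$ in the third
coordinate. Both new heights equal $M$, so the new distance is
$\lambda^M\le\lambda^{-(M-1)}$.
\end{proof}

A pair in this example descends until its heights can be made equal. It then
climbs forever, and its two points approach each other without converging. The
three-operator example uses the same mechanism.

\subsection{Three Operators}
\label{sec:three}

\begin{theorem}[Failure for three operators]
\label{thm:three}
There are $\lambda\in(0,1)$ and a complete metric $d$ on $\Z^3$, inducing the
discrete topology, such that
\[
\min_{1\le k\le3}d(x+\e_k,\,y+\e_k)\le\lambda\,d(x,y)\qquad(x,y\in\Z^3).
\]
Thus the three unit shifts form a contractive family of commuting homeomorphisms,
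and no nonempty word has a fixed point.
\end{theorem}

The proof occupies the rest of this section. Pairs will climb inside \emph{cells},
which are sets of very small diameter. Descent and entry into a cell now take many
steps, and the metric must decrease at each of them. It can record this progress
only outside the cells, since it cannot distinguish well between points of one
cell. We therefore place the cells on a sparse system of lines that a descending
pair can avoid.

A \emph{step} adds one of $\e_1,\e_2,\e_3$, and a \emph{path} is a sequence of
steps. A step of a pair adds the same vector to both points.

\subsection{Rails}

A \emph{type} is a triple $\alpha=(i,j,c)$ with distinct $i,j\in\{1,2,3\}$ and
$c\in\{0,1,2\}$. We write $k$ for the index other than $i$ and $j$. There are
eighteen types. Fix $72$ distinct primes greater than $400$ and assign four of
them, $p_\alpha,q_\alpha,p'_\alpha,q'_\alpha$, to each type. An integer is
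\emph{$\alpha$-isolated} if no integer within distance $40$ of it is divisible by
a prime assigned to another type.

\begin{definition}[Rails and clear points]
A \emph{rail of type $\alpha$} is a line $\{x\in\Z^3:x_i=a,\ x_j=b\}$ such that
\begin{enumerate}
\item $a$ and $b$ are $\alpha$-isolated;
\item $a+b\not\equiv0\pmod3$;
\item either $p_\alpha\mid a$ and $q_\alpha\mid b$, or $p'_\alpha\mid a$ and
$q'_\alpha\mid b$.
\end{enumerate}
This rail \emph{marks} the value $a$ for coordinate $i$ and the value $b$ for
coordinate $j$. Let $\Rail$ be the union of all rails. A point is \emph{clear} if
none of its coordinates has a value marked for that coordinate. A pair is
\emph{clear} if both its points are clear, and \emph{free} if both lie outside
$\Rail$.
\end{definition}

\begin{lemma}[Sparsity]
\label{lem:sparse}
\leavevmode
\begin{enumerate}
\item[(i)] Among $41$ consecutive integers, at most two are marked for a given
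coordinate.
\item[(ii)] A set of $\ell^\infty$-diameter at most $40$ meets at most two rails,
and they have the same type. In particular, every point of $\Rail$ has a unique
type.
\item[(iii)] Let $s\in\N^3$. If the pairs $(x,y)$ and $(x+s,y+s)$ are clear, then
some path of free pairs joins them.
\end{enumerate}
\end{lemma}

\begin{proof}
By isolation, marked values within distance $40$ of each other come from the same
type. In a given coordinate, that type marks only multiples of two primes greater
than $400$. This proves (i).

Any two rails fix a common coordinate, so rails meeting the set in (ii) have the
same type. At most one of them satisfies each alternative in condition 3.

For (iii), take all the $\e_1$ steps, then all the $\e_2$ steps, then all the
$\e_3$ steps. Each point visited has at most one marked coordinate, whereas a
point of $\Rail$ has at least two.
\end{proof}

\begin{lemma}[Detours]
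\label{lem:detour}
Let $\{i,j,k\}=\{1,2,3\}$. Let $O$ be a union of at most two lines parallel to
$\e_k$ that does not contain both $\e_i$ and $\e_j$. Let $s\in\Z^3$ have positive
coordinates, and suppose that no point of $O$ has $i$th coordinate $s_i$ or $j$th
coordinate $s_j$. Then some path from $0$ to $s$ begins with $\e_i$ or $\e_j$ and
avoids $O$ after its initial point.
\end{lemma}

\begin{proof}
Take the $\e_k$ steps last, where they are safe by the hypothesis on $s$. Before
them, try all the $\e_i$ steps followed by all the $\e_j$ steps, and also the
opposite order. Each attempt can fail only on its first leg. If both fail, the two
lines pass through $a\e_i$ and $b\e_j$ with $a,b\ge1$, and we may assume $a\ge2$.
Then take one $\e_i$ step, all the $\e_j$ steps, and the remaining $\e_i$ steps.
\end{proof}

The next lemma steers any pair off the rails, using a counter that does not
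distinguish between points of $\Rail$.

\begin{lemma}[Leaving the rails]
\label{lem:leave}
There is a symmetric function $\beta:\Z^3\times\Z^3\to\{0,\dots,88\}$ such that:
\begin{enumerate}
\item[(i)] $\beta(x,y)=0$ exactly when $(x,y)$ is clear;
\item[(ii)] if $\beta(x,y)>0$, some step decreases $\beta$;
\item[(iii)] $\beta$ is unchanged when an argument in $\Rail$ is replaced by
another point of $\Rail$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{One point.}
For $0\le r\le11$, call $x$ \emph{$r$-clear} if every point of
$x+\{0,\dots,r\}^3$ is clear. For any $x$, Lemma~\ref{lem:sparse}(i) gives
$s\in\{1,r+2,2r+3\}^3$ such that $x+s$ is $r$-clear. The box
$x+\{0,\dots,2r+3\}^3$ meets at most two rails, and they are parallel. Apply
Lemma~\ref{lem:detour} to their translates by $-x$. One of the following holds:
\begin{itemize}
\item a path of length at most $6r+9$ leads from $x$ to an $r$-clear point and
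avoids $\Rail$ after its initial point;
\item the two rails are parallel to $\e_k$ and pass through $x+\e_i$ and
$x+\e_j$.
\end{itemize}
In the second case $x\notin\Rail$, since the box meets no third rail.

Define $h_r(x)$ as follows. If some path of length at most $6r+9$, lying entirely
outside $\Rail$, leads from $x$ to an $r$-clear point, let $h_r(x)$ be the least
length of such a path. Put $h_r=6r+10$ on $\Rail$, and $h_r=6r+11$ at all
remaining points. Then $h_r$ vanishes exactly at the $r$-clear points. Wherever
it is positive, some step decreases it: follow a shortest path, step off $\Rail$,
or step onto $\Rail$, respectively.

\emph{Two points.}
We have $h_0\le11$ and $h_{11}\le77$. Put
\[
\beta_0(x,y)=
\begin{cases}
h_0(y), & \text{if $x$ is $h_0(y)$-clear},\\
11+h_{11}(x), & \text{otherwise}.
\end{cases}
\]
This function satisfies (i) and (iii). In the first case, a step decreasing
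$h_0(y)$ leaves the pair in the first case. In the second case $h_{11}(x)\ge1$,
and a step decreasing $h_{11}(x)$ decreases $\beta_0$, whichever case applies
afterwards. So $\beta_0$ also satisfies (ii). Take
$\beta(x,y)=\min\{\beta_0(x,y),\beta_0(y,x)\}$.
\end{proof}

Let $\Pi$ be three times the product of the $72$ primes, and put $\nu=3\Pi+16$.

\begin{lemma}[Joining the rails]
\label{lem:join}
For every clear pair $(x,y)$ and every type $\alpha$, there is a path of length
less than $\nu$ from $(x,y)$ to a pair $(x+\tau\one,\,y+\tau\one)$ whose points
both lie on rails of type $\alpha$. All pairs on the path except the last are
free.
\end{lemma}

\begin{proof}
\emph{The endpoint.}
Write $x^*=x+\tau\one$ and $y^*=y+\tau\one$. We impose conditions on $\tau$
modulo each prime factor of $\Pi$. First require
\[
p_\alpha\mid x_i^*,\qquad q_\alpha\mid x_j^*,\qquad
p'_\alpha\mid y_i^*,\qquad q'_\alpha\mid y_j^*.
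\]
Next require these four integers to be $\alpha$-isolated. This excludes at most
$4\cdot81<400$ residues modulo each prime of another type. Finally require
\[
(x_i^*+x_j^*,\ y_i^*+y_j^*)\equiv(1,1),\ (1,2)\ \text{or}\ (2,1)\pmod3.
\]
This is possible because the three options cover the three possible differences
of the two sums. The Chinese remainder theorem gives a solution with
$5\le\tau<5+\Pi$. Both $x^*$ and $y^*$ then lie on rails of type $\alpha$.

\emph{The approach.}
By Lemma~\ref{lem:sparse}(i), there is $s\in\{1,\dots,5\}^3$ such that
$(x^*-s,y^*-s)$ is clear. Besides the rail through $x^*$, the box
$x^*-\{0,\dots,5\}^3$ meets at most one rail $E_x$, which has type $\alpha$. Put
$E_x=\emptyset$ if there is none, define $E_y$ likewise, and let
\[
O=(x^*-E_x)\cup(y^*-E_y).
\]
One of the two coordinate sums above is $1$ modulo $3$. By condition 2 in the
definition of a rail, the corresponding part of $O$ contains neither $\e_i$ nor
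$\e_j$. The other part is at most one line parallel to $\e_k$, so it cannot
contain both. The hypothesis of Lemma~\ref{lem:detour} on $s$ holds because
$(x^*-s,y^*-s)$ is clear.

That lemma gives a path $0=s^0,s^1,\dots,s^m=s$. For $l\ge1$, the point $x^*-s^l$
avoids $E_x$. It also avoids the rail through $x^*$, because the first step is not
parallel to that rail. The same holds for $y^*-s^l$. Read backwards, these pairs
form a path from $(x^*-s,y^*-s)$ to $(x^*,y^*)$ that is free before its end.
Since $\tau\ge5$, Lemma~\ref{lem:sparse}(iii) joins $(x,y)$ to its start. The
total length is $3\tau<\nu$.
\end{proof}

\subsection{Cells}

Define
\[
\ell_i(x)=x_1+x_2+x_3-3x_i,\qquad F(x)=\max_i\ell_i(x).
\]
The three functions $\ell_i$ sum to zero, so $F\ge0$. They are unchanged by adding
$\one$. The step $\e_k$ lowers $\ell_k$ by $2$ and raises the other two by $1$.

\begin{definition}[Cells]
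For a type $\alpha=(i,j,c)$ and $t\in\Z$, the \emph{cell} $C(\alpha,t)$ consists
of the points $x$ on rails of type $\alpha$ with
\[
\max\{\ell_i(x)+c,\ \ell_j(x)\}=t,\qquad \ell_k(x)\le t+2.
\]
Write $x\sim y$ if $x=y$ or if $x$ and $y$ lie in a common cell.
\end{definition}

The cells are disjoint, so $\sim$ is an equivalence relation. Moreover,
\begin{equation}
\label{eq:climb}
C(\alpha,t)+\e_k\subseteq C(\alpha,t+1).
\end{equation}
Define the \emph{height} $H(x)$ to be $t$ on $C(\alpha,t)$, and $F(x)$ outside the
cells. Then $H$ is constant on equivalence classes and $|H-F|\le2$. Consequently
$H\ge-2$, and one step changes $H$ by at most $6$. For a pair put
\[
\Psi(x,y)=\max\{H(x),H(y)\}+|H(x)-H(y)|.
\]
One step changes $\Psi$ by at most $18$.

\begin{lemma}[Descent or entry]
\label{lem:dichotomy}
From every clear pair $(x,y)$ there is a path of length less than $\nu$ of one of
the following kinds:
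\begin{enumerate}
\item[(a)] all its pairs are free, and it ends at a clear pair where $\Psi$ is
smaller by at least $1$;
\item[(b)] all its pairs but the last are free, and it ends with both points in
one cell.
\end{enumerate}
If $x=y$ and $H(x)\ge3$, there is a path of kind (a).
\end{lemma}

\begin{proof}
At clear points $H=F$. Put $z_l=\max\{\ell_l(x),\ell_l(y)\}$ for $l=1,2,3$, and
$M=\max_lz_l$.

\emph{Some $z_k\le M-3$.}
This case applies when $x=y$ and $H(x)\ge3$, because some $\ell_k(x)\le0$. Choose
$\tau\in\{1,\dots,13\}$ so that translating the pair by $\tau\one-\e_k$ gives a
clear pair. This is possible because each of the six coordinates excludes at most
two values. Lemma~\ref{lem:sparse}(iii) gives a free path of length at most $38$.
The translation raises $\ell_k$ by $2$ and lowers the other two functions by $1$.
So the larger height becomes at most $M-1$, and the smaller height drops by at most
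$1$. Since $\Psi$ is twice the larger height minus the smaller, (a) holds.

\emph{All $z_l\ge M-2$.}
The differences $\ell_l(x)-\ell_l(y)$ sum to zero, so there are distinct $i,j$
with $z_i=\ell_i(x)$ and $z_j=\ell_j(y)$. After exchanging $(x,i)$ with $(y,j)$ if
necessary, we have $c=z_j-z_i\in\{0,1,2\}$. At both $x$ and $y$,
\[
\max\{\ell_i+c,\ \ell_j\}=z_j,\qquad \ell_k\le M\le z_j+2.
\]
Apply Lemma~\ref{lem:join} with $\alpha=(i,j,c)$. Adding $\tau\one$ preserves
these relations, so both endpoints lie in $C(\alpha,z_j)$.
\end{proof}

\subsection{A Potential That Decreases at Every Step}

Define $U(x,y)$ as the least of the following finitely many integers:
\begin{enumerate}
\item[(U1)] $\nu\Psi(x,y)+(18\nu+1)\beta(x,y)$;
\item[(U2)] $\nu\Psi(x',y')+m$, for each path of free pairs, of length
$1\le m<\nu$, from $(x,y)$ to a clear pair $(x',y')$;
\item[(U3)] when $x\ne y$, the value $\nu\Psi(x',y')+m-19\nu^2$, for each path of
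length $1\le m<\nu$ from $(x,y)$ to a pair $(x',y')$ in one cell, with all pairs
but the last free.
\end{enumerate}
Put $\varphi(x)=U(x,x)$ and $K=40\nu^2$.

\begin{lemma}[Potential]
\label{lem:potential}
The function $U$ is symmetric and has the following properties.
\begin{enumerate}
\item[(i)] $U(x,y)$ depends only on the equivalence classes of $x$ and $y$.
\item[(ii)] $|U-\nu\Psi|\le K$. In particular, $|\varphi-\nu H|\le K$.
\item[(iii)] If $x\not\sim y$, some step either puts both points in one cell or
decreases $U$ by at least $1$.
\item[(iv)] If $H(x)\ge3$, some step decreases $\varphi(x)$ by at least $1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Symmetry is immediate. If $(x,y)$ is free, both classes are singletons. Otherwise
only (U1) is available, and it depends only on the classes by
Lemma~\ref{lem:leave}(iii). This proves (i).

Every candidate value is at least $\nu\Psi(x,y)-37\nu^2$, and (U1) is at most
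$\nu\Psi(x,y)+88(18\nu+1)$. This proves (ii).

For (iii) and (iv), consider a candidate attaining the minimum at $(x,y)$ or at
$(x,x)$, respectively.

It cannot be (U1) with $\beta=0$. In that case the pair would be clear, and
Lemma~\ref{lem:dichotomy} would give a smaller candidate. Indeed, a path of
kind~(a) gives a value (U2) at most $\nu\Psi-\nu+m<\nu\Psi$. A path of kind~(b),
which is not needed for (iv), gives a value (U3) at most
$\nu\Psi+18\nu m+m-19\nu^2<\nu\Psi$.

If it is (U1) with $\beta>0$, take a step decreasing $\beta$. The value (U1)
changes by at most $18\nu-(18\nu+1)=-1$.

If it is (U2) or (U3), take the first step of its path. When $m\ge2$, the rest of
the path gives a candidate smaller by $1$. When $m=1$ in (U2), the new pair is
clear and its value (U1) is smaller by $1$. When $m=1$ in (U3), the new pair lies
in one cell.
\end{proof}

\subsection{The Metric}

An exponential of $U$ need not satisfy the triangle inequality, because the
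distance from a very high point to a low point must be almost independent of the
low point. We correct this by switching to $\varphi$ when the heights are far
apart.

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For distinct $x,y$ define
\[
\Phi(x,y)=
\begin{cases}
-t-7K, & x,y\in C(\alpha,t),\\[2pt]
\min\bigl\{U(x,y)-5K,\ \max\{\varphi(x),\varphi(y)\}\bigr\}, & x\not\sim y.
\end{cases}
\]
Put $\lambda=2^{-1/(14K)}$. Let $d(x,y)=\lambda^{-\Phi(x,y)}$ for $x\ne y$, and
$d(x,x)=0$.

\emph{Bounds on $\Phi$.}
Let $x\not\sim y$ with $H(x)\ge H(y)$, and put $g=\nu(H(x)-H(y))$. By
Lemma~\ref{lem:potential}(ii), the first term in the minimum is within $K$ of
$\nu H(x)+g-5K$, and the second is within $K$ of $\nu H(x)$. Hence:
\begin{enumerate}
\item[(B1)] $\nu H(x)-6K\le\Phi(x,y)\le\nu H(x)+K$;
\item[(B2)] if the second term attains the minimum, then $g\ge3K$ and
$\Phi(x,y)=\varphi(x)$;
\item[(B3)] if $g\ge7K$, then $\Phi(x,y)=\varphi(x)$.
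\end{enumerate}
Since $H\ge-2$, inequivalent pairs have $\Phi\ge-2\nu-6K$, and pairs in one cell
have $\Phi\le2-7K$. Thus also:
\begin{enumerate}
\item[(B4)] every value of $\Phi$ within a cell is smaller, by at least $1$, than
every value on an inequivalent pair.
\end{enumerate}

\emph{Triangle inequality.}
Take three distinct points. If all are equivalent, the triangle is equilateral.
If exactly two are equivalent, their distances to the third agree by
Lemma~\ref{lem:potential}(i), and exceed their mutual distance by (B4).

Otherwise label them so that $H(x)\ge H(y)\ge H(z)$. If
$\nu(H(x)-H(y))\ge7K$, then $\Phi(x,y)=\Phi(x,z)=\varphi(x)$ by (B3), while
\[
\Phi(y,z)\le\nu H(y)+K\le\nu H(x)-6K\le\varphi(x).
\]
So the two longest sides again agree. If $\nu(H(x)-H(y))<7K$, then (B1) places all
three values of $\Phi$ in $[\nu H(x)-13K,\ \nu H(x)+K]$. Any two sides then have
ratio at most $\lambda^{-14K}=2$, which implies the triangle inequality.

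\emph{Completeness and topology.}
Distances between inequivalent points have a positive lower bound, so a Cauchy
sequence eventually stays in one class. Distinct points of that class are at one
fixed positive distance, so the sequence is eventually constant. The space is
therefore complete and discrete, and the shifts are homeomorphisms.

\emph{Contraction.}
For distinct $x,y$ we need a step that lowers $\Phi$ by at least $1$. Within a
cell, \eqref{eq:climb} provides one.

Let $x\not\sim y$ with $H(x)\ge H(y)$. By (B4), any step that puts the pair in one
cell suffices, so assume that there is none. If the first term attains the minimum
defining $\Phi$, apply Lemma~\ref{lem:potential}(iii).

Otherwise (B2) gives $\Phi(x,y)=\varphi(x)$ and $g\ge3K$. In particular
$H(x)\ge3$. By Lemma~\ref{lem:potential}(iv), there is a step to $(x',y')$ with
$\varphi(x')\le\varphi(x)-1$. For the other point,
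\[
\varphi(y')\le\nu H(y)+6\nu+K\le\nu H(x)-2K+6\nu
\le\varphi(x)-K+6\nu\le\varphi(x)-1.
\]
Hence $\Phi(x',y')\le\max\{\varphi(x'),\varphi(y')\}\le\Phi(x,y)-1$.
\end{proof}

\section{Related Work}
\label{sec:related}

\textbf{The order-gap.}
The order-gap and its use as a stopping signal are due to \citet{guha2026} and
\citet{guhaetal2026}. They obtain local lower bounds on it from rank conditions on
commutator Jacobians. Our upper bound on $\Omega_N$ in Theorem~\ref{thm:stop} is
the same kind of triangle estimate as Guha's. Our lower bound has a different
role: it holds at states where progress has stopped, and it compares the order-gap
with the noise floor of the whole family.

\textbf{Contractive families.}
\citet{stein2000} conjectured that some composition of the members of a finite
contractive family has a fixed point. \citet{austin2005} disproved this, and
\citet{milicevic2014} disproved it for compact spaces. Austin proved that two
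commuting continuous maps forming a contractive family on a complete metric space
have a common fixed point, and conjectured the same for any finite number.
\citet{milicevic2015} proved that there is $\lambda_0>0$ such that the conclusion
holds for three maps whenever $\lambda<\lambda_0$. His reformulation in terms of
metrics on an integer lattice is the setting of Theorem~\ref{thm:three}.
Inequality~\eqref{eq:fund} is the family version of the contraction inequality of
\citet{palais2007}, and it also appears in Mili\'cevi\'c's work. Our examples
refute both the common fixed point statement and Stein's weaker conclusion for
commuting families. We know of no earlier counterexample, and of no earlier proof
of the Lipschitz case.

\textbf{Powers of one map.}
If $\{T,T^2,\dots,T^n\}$ is a contractive family on a complete metric space, then
$T$ has a fixed point. This generalised Banach contraction theorem was proved by
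\citet{merryfield2002} and \citet{arvanitakis2003}, following
\citet{jachymski1999}. Theorem~\ref{thm:three} shows that it does not extend from
the powers of one map to three commuting maps.

\textbf{Commutators and coverings.}
Estimating a product by exchanging adjacent factors, as in
Lemma~\ref{lem:words}(ii), is standard. It is used for switched linear systems
with small commutators by \citet{agrachev2012}. The pigeonhole step in
Theorem~\ref{thm:halving} is an approximate form of the fact that, if finitely
many subgroups cover a group, one of them has finite index \citep{neumann1954}.

\section{Discussion}
\label{sec:discussion}

\textbf{What separates the two regimes.}
In any contractive family, each pair has a word of length $t$ that contracts it by
$\lambda^t$. For commuting Lipschitz operators, exponential contraction survives
a number of arbitrary extra steps proportional to $t$. There is then too little
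room in $\N^n$ for different pairs to require different contents. In the
counterexamples, one wrong step can separate two extremely close points, and this
counting argument is unavailable. Those maps are locally Lipschitz, since the
spaces are discrete, so a local Lipschitz condition does not suffice.

\textbf{Limitations.}
The constants $N$ and $C$ are computable but very large, and the stopping rule
searches over all words of length at most $N$. It is a structural guarantee and
not an efficient algorithm. The positive results concern finite families and a
schedule chosen by the learner. We have not verified pairwise contraction for any
particular learning system. The ratio in Theorem~\ref{thm:three} is extremely
close to $1$.

\textbf{Remaining questions.}
Both counterexamples use unbounded metrics and maps that are not uniformly
continuous. We do not know whether boundedness or uniform continuity alone
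restores the conclusion. The least number of operators for which counterexamples
exist at every ratio lies between four, by Mili\'cevi\'c's theorem, and eighteen,
by Theorem~\ref{thm:eighteen}.

\section{Conclusion}

For finite contractive families of Lipschitz operators, the order-gap is the only
obstruction to a settled state. It bounds the noise floor linearly
(Corollary~\ref{cor:floor}) and measures it up to constants once bounded look-ahead
makes no further progress (Theorem~\ref{thm:stop}). For continuous operators, even
an identically zero order-gap does not give a settled state
(Theorems~\ref{thm:eighteen} and~\ref{thm:three}). Austin's conjecture is thus
false for every $n\ge3$, and true for every $n$ in the Lipschitz class.

\end{document}
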